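# Gossip Learning with Polylogarithmic Memory and a Byzantine Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ memory-constrained nodes that play an $m$-armed bandit for $T$ rounds, each reading one random neighbor per round. The mean rewards vary arbitrarily over time but are fixed in advance. Only $h$ nodes are honest. The others collude, know the means, see every message on display, and may show different messages to different readers. They do not see an honest node's coins, pulls, or choice of neighbor.

We give an anonymous protocol that keeps $\mathrm{polylog}(nmT)$ bits per node. On the complete graph with $h$ known, its expected regret, averaged over the honest nodes, is $\widetilde O(\sqrt{T(n+m)/h})$ for all $n,m,h,T$. Combined with the option of ignoring all messages, this is minimax optimal up to logarithmic factors when reward noise may differ across nodes, even among protocols with unlimited memory, identities, and broadcast. On a general graph, $n+m$ is replaced by $\alpha(m+d)$, where $\alpha$ is the independence number of the honest subgraph and $d$ is the largest neighborhood size. The case $n=1$ gives a single learner regret $\widetilde O(\sqrt{mT})$ against an oblivious adversary, with bandit feedback and polylogarithmic memory.

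## 1. Introduction

A population can learn about many more options than any of its members can remember. Lazarsfeld and Alistarh [11, 12] made this precise for adversarial bandits in the gossip model. Their nodes remember one arm and copy random neighbors, and the population attains the regret of a centralized learner for $T=O(\log n)$ rounds. They left open the optimal regret for general adversarial rewards, longer horizons, and other communication graphs.

Behind these problems is the question of how much regret a population must pay because its members are small. We show that on the complete graph, with polylogarithmic memory per node, it pays only logarithmic factors. This holds when the whole population is too small to store the list of arms, and also when almost all nodes are hostile.

**Problem Setting** *There are $n$ nodes on an undirected graph, and every node counts as its own neighbor. An unknown fixed set $H$ of $h\ge1$ nodes is honest. Mean vectors $\boldsymbol\mu^1,\dots,\boldsymbol\mu^T\in[0,1]^m$ are chosen in advance. Round $t$ has three steps.*

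(i) ***Arm Adoption:*** *Each honest node privately pulls one arm.*

(ii) ***Reward Observation:*** *An array $(g^t_{v,j})$ with entries in $[0,1]$ is drawn independently of everything so far, with $\mathbb E[g^t_{v,j}]=\mu^t_j$ for $v\in H$. A node $v$ that pulled arm $j$ sees $g^t_{v,j}$.*

(iii) ***Communication:*** *Each honest node displays a message. An adversary then chooses what each faulty node will show to each possible reader. It may use the means, all reward arrays so far, and all honest displays so far. Finally, each honest node privately reads one uniformly random neighbor.*

*Let $\mathbf p^t$ give the fraction of honest nodes pulling each arm. The population regret is*
$$R(T):=\max_{j\in[m]}\sum_{t\in[T]}\mu^t_j-\sum_{t\in[T]}\mathbb E\langle\mathbf p^t,\boldsymbol\mu^t\rangle .$$

**Discussion and Related Models** The entries of a reward array may be correlated. After rescaling, the setting of [11] is the case of a complete graph, no faults, and one reward per arm shared by all nodes. The earlier dynamics of Celis et al. [6] assumes stationary rewards.

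Awerbuch and Kleinberg [3] introduced collaborative adversarial bandits with dishonest users. When a constant fraction is honest, they reach any constant average regret in polylogarithmic time. Their users have identities, share a public channel, and keep weights on all users and arms. Later work on Byzantine bandits [10, 18, 19] treats stationary rewards. Without faults, Cesa-Bianchi et al. [7] obtain regret $\widetilde O(\sqrt{(1+\alpha m/n)T})$ from one-hop communication. There, each node stores a distribution over all arms and sends it to every neighbor.

For a single learner, memory bounds were studied in [17, 14]. Peng and Rubinstein [13] obtain regret $\widetilde O(\sqrt{mT})$ with polylogarithmic memory under *full* feedback. With polylogarithmic memory and one pull per round, the best bound we know of is $\widetilde O(mT^{2/3})$, due to Braverman et al. [5]. If rewards adapt to the learner's actions, sublinear regret needs about $\sqrt m$ memory [13]. A theorem that covers $n=1$ therefore cannot allow such rewards.

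**Our contributions** Let $d$ be the largest neighborhood size, and let $\alpha$ be the independence number of the subgraph induced by $H$. We give a protocol with $O(\log^8(nmT))$ bits of memory per node. When tuned to $\alpha(m+d)/h$, it satisfies
$$R(T)\le\widetilde O\left(\sqrt{\frac{\alpha(m+d)}{h}\,T}\right)$$
in the setting above (Theorem 2.6). On the complete graph, the better of this bound and the single-node bound is optimal up to logarithmic factors (Theorem 2.7). In the fault-free setting of [11], the rate is $\widetilde O(\sqrt{(1+m/n)T})$ for every horizon.

Unlike the dynamics of [11], our protocol is not memoryless. It also uses a round counter, knows $n,m,T$, and can draw a uniformly random arm. The powers of the logarithm are large, and we have not optimized them.

The protocol is a stack of weak learners, as in online boosting [4]. Each one bets on recommended arms against the learner below it. The bets start from a tiny stake, as in [9, 15], and run on dyadic intervals, as in [8]. Following [14, 13], the analysis asks what would have happened had the best arm been sampled at a given time. Such a change can disturb the rest of the memory, and here it can also provoke the adversary. Two rules control these effects:

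- An arm can be displaced only by a younger arm with a comparable number of wins.
- A node changes its display so rarely that, with constant probability, the adversary sees no trace of a discovery until it is complete.

## 2. Technical Overview of Results

**Notation and Other Preliminaries** We assume $m,T\ge2$ and write $\mathbf e_c$ for the point mass on arm $c$. A node can round each reward to a random bit with the same mean, so we assume rewards lie in $\{0,1\}$. Given a tuning parameter $\kappa\ge1$, set
$$\Lambda=\lceil100\ln(nmT)\rceil,\quad \gamma=\frac1{104\Lambda^4},\quad L=104\Lambda^5,\quad \beta=\frac1{1040\Lambda^8},$$
$$M=\lceil\Lambda^{10}\kappa\rceil,\qquad B=\left\lceil30\Lambda^3\sqrt{T/M}\right\rceil .$$
If $B>T/M$, then $T=O(\Lambda^8\sqrt{\kappa T})$ and our regret bound is trivial. We therefore assume $B\le T/M$, which implies $B\ge900\Lambda^6\ge\max\{L,4/\gamma\}$. Define
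$$B_1=\lceil T/M\rceil,\qquad B_{k+1}=\max\{B,\lceil(1-\gamma/2)B_k\rceil\}.$$
Then $B_{k+1}\le\max\{B,(1-\gamma/4)B_k\}$, and hence $B_{L+1}=B$.

### 2.1. The Local Dynamics

Each honest node has $L$ *layers*. Layer $k$ has an *inbox* holding one arm, initially arm 1. It also has one *chain* for each length $\ell=B_k,2B_k,4B_k,\dots$, up to the first length that is at least $T/M$. There are at most $\Lambda$ lengths, all at most $2T/M$.

The chain of length $\ell$ divides time into consecutive *blocks* of $\ell$ rounds. It has $\Lambda$ *cells*, numbered from 0. An *entry* consists of an arm and a positive integer *score*. Its *rank* is $\lfloor\log_2(\text{score})\rfloor$, and it occupies the cell with that number.

The node displays a *bulletin* with $\Lambda$ positions, initially empty. It follows five rules.

**(i) Entries.** At the start of a block, the chain creates an entry of score 1 for the arm in its layer's inbox. Every entry of the chain then undergoes a test. At the end of the block:

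- Each entry that won its test gains one point. If its rank rises, it is *promoted*.
- An entry whose score is still 1 is deleted.
- If two entries have the same rank, the older one is deleted.

**(ii) Tests.** For a chain of length $\ell$ in layer $k$, put $\rho=\ell/B_k^2$ and $\delta=B_k/(2\ell)\le1/2$. A test starts with *stake* $w=e^{-\Lambda}$. It stops with a *win* as soon as $w\ge1$. It stops without a win if $w<e^{-8\Lambda^2}$ or the block ends.

**(iii) Layers.** Let $\mathbf q^t_0=\mathbf e_1$, and define
$$\mathbf q^t_k=\mathbf q^t_{k-1}+\frac1{\Lambda^2}\sum_{(c,w)}w\,(\mathbf e_c-\mathbf q^t_{k-1}).\tag{1}$$
The sum is over the arms and stakes of the layer-$k$ tests running at the start of round $t$. There are at most $\Lambda^2$ of them, each with $w<1$, so $\mathbf q^t_k$ is a distribution.

**(iv) Pulls.** Each cell owns a *trial slot* and a *control slot*. In every round, the node selects at most one slot, each with its chain's probability $\rho$. Suppose the selected cell is in layer $k$ and has a running test of arm $c$.

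- In a trial slot, the node pulls $c$, observes $g$, and sets $w\leftarrow w(1+\delta g)$.
- In a control slot, it pulls from $\mathbf q^t_{k-1}$, observes $g$, and sets $w\leftarrow w(1-\delta g)$.

If the selected cell has no running test, the node pulls from $\mathbf q^t_{k-1}$. If no slot is selected, it pulls from $\mathbf q^t_L$.

**(v) Gossip.** In each chain, the first $5\Lambda$ promotions to each rank are *nominations*. At a nomination the node flips a coin of bias $\beta$. On success it *posts* the entry's arm permanently in a free bulletin position, if there is one.

In the communication step of each round $t\equiv k\pmod L$, the node refills inbox $k$. With probability $1/2$ it uses a uniformly random arm. Otherwise it uses a uniformly random position of the bulletin it reads, taking arm 1 if that position is empty or malformed.

Rule (iv) is well defined. Indeed, the total probability $f_k$ of the slots of layer $k$ is deterministic, and
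$$f_k\le\frac{8\Lambda T}{MB_k^2}\le\frac1L\cdot\frac{B^2}{B_k^2}\le\frac1L.\tag{2}$$
A node makes at most $5\Lambda^3L=1/(2\beta)$ nominations. Its expected number of posts over the whole execution is thus at most $1/2$.

### 2.2. Analysis Framework

Fix a best arm $j^*$ and an honest node $v$. The regret of its layer $k$ is
$$r_k:=\sum_{t\in[T]}\big(\mu^t_{j^*}-\langle\mathbf q^t_k,\boldsymbol\mu^t\rangle\big).$$
We show that each layer removes a $\gamma$ fraction of the regret of the layer below, up to an error that is small on average over $H$.

Let $W_k$ be the number of wins in layer $k$. Wins reduce regret no matter who recommended the winning arms.

**Lemma 2.1** *For every $k\in[L]$, we have $\mathbb E[r_{k-1}-r_k]\ge\frac{2B_k}{\Lambda^2}(\mathbb E[W_k]-1)$.*

Call a block of layer $k$ *favorable* if it lies in $[T]$ and the sum of $\mu^t_{j^*}-\langle\mathbf q^t_{k-1},\boldsymbol\mu^t\rangle$ is at least $6\Lambda B_k$ over the block and at least $-13\Lambda^2B_k$ over each of its prefixes. Let $b_k$ count the favorable blocks of all lengths in layer $k$.

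**Lemma 2.2** *In every execution, $r_{k-1}\le13\Lambda^2B_k(M+b_k)$.*

Both lemmas are proved in Appendix A. The best arm would win on favorable blocks, but the node may never receive it. To measure these missed chances, we couple two executions. Let $Y_t$ be the number of posts of $j^*$ made through round $t$ by honest neighbors of $v$, including $v$.

**Definition 2.3 (Planted Execution)** *Fix a chain of $v$ in layer $k$, and a block $I$ other than its first. Let $t_0$ be the last round before $I$ in which inbox $k$ is refilled. The planted execution uses the same randomness as the real one, with two changes: that refill produces $j^*$, and $v$ posts nothing after round $t_0$. Nominations continue as usual. Let $Y'_t$ be the value of $Y_t$ in this execution.*

*The block $I$ is an **opening** if $v$'s bulletin is not full after round $t_0$ and, in the planted execution, the entry created for $I$ is nominated in a round $\tau$ with $1+Y'_\tau\le2(1+Y_{t_0})$.*

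Let $Z_k$ count the openings in layer $k$. The next lemma, proved in Appendix B, says that many favorable blocks force many wins or many openings.

**Lemma 2.4** *With probability at least $1-1/T$, every layer of $v$ satisfies $b_k\le16W_k+2Z_k+64\Lambda^2$.*

Openings cannot be plentiful across the population. Each gives a chance of posting $j^*$ roughly proportional to $1+Y_{t_0}$, and $Y_t$ can double only a few times. We prove the following in Appendix C, writing $Z_{v,k}$ to indicate the node.

**Lemma 2.5** *We have $\sum_{v\in H}\sum_{k\in[L]}\mathbb E[Z_{v,k}]\le8320\,\Lambda^{10}\alpha(m+d)$.*

### 2.3. Regret Bounds

Appendix D combines these lemmas and accounts for the pulls spent on tests.

**Theorem 2.6** *Consider the setting of Section 1, with means fixed in advance and private pulls, reads, and coins. There is an absolute constant $C$ such that, for every $\kappa\ge1$, graph, honest set, and adversary, the protocol satisfies*
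$$R(T)\le C\,\Lambda^{11}\left(\kappa+\frac{\alpha(m+d)}h\right)\sqrt{\frac T\kappa}.$$
*Each honest node keeps $O(\Lambda^8)$ bits between rounds and displays $O(\Lambda^2)$ bits.*

On the complete graph, $\alpha=1$ and $d=n$. Taking $\kappa=(n+m)/h$ gives regret $\widetilde O(\sqrt{T(n+m)/h})$ whenever at least $h$ nodes are honest. Alternatively, each node can ignore the others and run the protocol alone with $\kappa=m$, which gives $\widetilde O(\sqrt{mT})$. Standard arguments, given in Appendix E, show that the better of these is optimal up to logarithmic factors.

**Theorem 2.7** *Fix $m,T\ge2$ and $1\le h\le n$. For every protocol on the complete graph, even with unlimited memory, identities, and broadcast, some instance with at least $h$ honest nodes has*
$$R(T)=\Omega\left(\min\left\{T,\ \sqrt{mT},\ \sqrt{T(n+m)/h}\right\}\right).$$
*The instance may use reward noise that is independent across nodes. If $n<8h$, rewards shared by all nodes suffice.*

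### 2.4. Applications: A Single Learner and Several Communities

Taking $n=h=1$ and $\kappa=m$ in Theorem 2.6 gives the following.

**Corollary 2.8** *Against an oblivious adversary, a single learner with one pull per round and $O(\log^8(mT))$ bits of memory between rounds can achieve expected regret $O(\sqrt{mT}\log^{11}(mT))$.*

The theorem also covers honest nodes that disagree about the rewards. Suppose they form $s$ unknown communities, each with its own mean sequence fixed in advance. From the viewpoint of one community, the behavior of all other nodes is an admissible adversary. Applying Theorem 2.6 to each community, and weighting by community size, gives the next statement.

**Corollary 2.9** *On the complete graph with $h$ honest nodes in $s$ such communities, take $\kappa=s(n+m)/h$. The expected regret of a node against its own community's best arm, averaged over honest nodes, is $\widetilde O(\sqrt{sT(n+m)/h})$. The memory bound is unchanged.*

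## 3. Conclusion

For rewards fixed in advance, polylogarithmic memory and anonymous gossip attain the minimax population regret on the complete graph, up to logarithmic factors, with any number of faulty nodes. Our proof relies on the adversary learning about an honest node only through its display. We do not know whether the same memory suffices if the adversary also sees pulls or reads. It also remains open to bound the regret of every individual node, and to find the optimal rate on each graph, where relaying messages may improve on the independence number.

## Appendix A. Details on Tests and Layers

We first fix the probability space. An execution is a deterministic function of the following independent variables:

- the reward arrays and the adversary's randomness;
- for each honest node and round, the selected slot, a uniform number for drawing an arm from a distribution, and a uniform number for rounding the reward;
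- for each inbox refill, the fair coin, random arm, random neighbor, and random position;
- a posting coin for each honest node, round, chain, and rank.

We write $\mathbb E_t$ for expectation conditioned on all rounds before $t$.

Consider a running test of arm $c$ in a chain of length $\ell$ in layer $k$. Write its update in round $t$ as $w\leftarrow w(1+z_t)$, with $z_t=0$ if neither of its slots is selected. Then $|z_t|\le1/2$, and
$$\mathbb E_t[z_t]=\rho\delta\big(\mu^t_c-\langle\mathbf q^t_{k-1},\boldsymbol\mu^t\rangle\big),\qquad \rho\delta=\frac1{2B_k},\qquad \mathbb E_t[z_t^2]\le2\rho\delta^2=\frac1{2\ell}.\tag{3}$$

**Proof** *(of Lemma 2.1)* By (1) and (3),
$$\langle\mathbf q^t_k-\mathbf q^t_{k-1},\boldsymbol\mu^t\rangle=\frac{2B_k}{\Lambda^2}\sum_{\text{running tests}}\mathbb E_t[wz_t].$$
Here $wz_t$ is the change in the stake. Summing over rounds gives
$$\mathbb E[r_{k-1}-r_k]=\frac{2B_k}{\Lambda^2}\,\mathbb E\sum_{\text{tests}}\big(w_{\rm final}-e^{-\Lambda}\big).$$
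Every final stake is positive, and that of a winner is at least 1. The layer runs at most $\Lambda^2T\le e^\Lambda$ tests, so the sum is at least $W_k-1$. ∎

**Proof** *(of Lemma 2.2)* Let $S(t)$ be the sum of $\mu^{t'}_{j^*}-\langle\mathbf q^{t'}_{k-1},\boldsymbol\mu^{t'}\rangle$ over $t'\le t$, and put $U=12\Lambda^2B_k$. Call the multiples of $B_k$ grid points. Over any $B_k$ rounds, $S$ changes by at most $B_k$.

The longest blocks of the layer divide $[T]$ into at most $M$ parts. Scan the grid points of one part from left to right, starting at its left boundary. Stop at the first point $t$ where $S(t)$ exceeds the minimum seen in this scan by at least $U$. Record the interval $(s,t]$, where $s$ attains that minimum, and begin a new scan at $t$.

The net increase of $S$ during a completed scan is at most $U+B_k$. The same holds for the last, unfinished scan together with any rounds after the last grid point. If $N$ intervals are recorded over all parts, then
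$$r_{k-1}\le(N+M)(U+B_k)\le13\Lambda^2B_k(N+M).$$

A recorded interval $(s,t]$ is a disjoint union of at most $2\Lambda$ blocks, at most two of each length. On one of them, $S$ increases by at least $U/(2\Lambda)=6\Lambda B_k$. At the start of that block, $S$ is below $S(s)+U$. Throughout $(s,t]$, it is at least $S(s)-B_k$. Every prefix of the block therefore has sum at least $-(U+B_k)\ge-13\Lambda^2B_k$, so the block is favorable. The recorded intervals are disjoint, which gives $N\le b_k$. ∎

## Appendix B. Details on the Planted Execution

We first show that the best arm wins whenever it is tested on a favorable block.

For each cell and block, define a *reference stake* as follows. Start at $e^{-\Lambda}$ and apply the updates of rule (iv) for the whole block, without stopping, as if the cell held $j^*$. This process depends only on the selected slots, the uniform numbers, the reward arrays, and the distributions $\mathbf q^t_{k-1}$. An actual test of $j^*$ in that cell follows the reference stake until the test stops.

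**Proposition B.1** *With probability at least $1-1/T$, node $v$ makes fewer than $\Lambda$ posts, and each of its reference stakes on a favorable block stays at least $e^{-8\Lambda^2}$ and ends at a value of at least 1.*

**Proof** Fix a cell and a block. Let $w_i$ be the reference stake after $i$ rounds of the block, and let $X_i$ be the sum of $\mu^t_{j^*}-\langle\mathbf q^t_{k-1},\boldsymbol\mu^t\rangle$ over those rounds. For $|z|\le1/2$ we have $1/(1+z)\le1-z+2z^2$. By (3),
$$\frac{w_0}{w_i}\exp\left(\frac{X_i}{2B_k}-\frac i\ell\right)$$
is a nonnegative supermartingale starting at 1. By Ville's maximal inequality, it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. Outside that event,
$$\ln w_i\ge\frac{X_i}{2B_k}-2\Lambda-1\qquad\text{for all }i.$$
On a favorable block, the right side is always at least $-8\Lambda^2$, and it is nonnegative at the end.

The node flips at most $1/(2\beta)$ posting coins. At least $\Lambda$ of them succeed with probability at most $\binom{1/(2\beta)}{\Lambda}\beta^\Lambda\le2^{-\Lambda}$. A union bound over cells and blocks gives total failure probability at most $L\Lambda^2Te^{-\Lambda}+2^{-\Lambda}\le1/T$. ∎

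We also use two properties of a chain.

**(a)** *Older entries have strictly higher ranks. An entry of rank $c\ge1$ is deleted only when a younger entry is promoted to rank $c$.* This follows by induction, since new entries have rank 0 and a rank rises by at most one per block.

**(b)** *Given the randomness and the distributions $\mathbf q^t_{k-1}$, the history of an entry depends only on its own arm and the arms of younger entries.* Indeed, its score determines its cell, slot probabilities do not depend on the contents of cells, and older entries never delete it.

**Proof** *(of Lemma 2.4)* Assume the event of Proposition B.1. Fix a chain in layer $k$, with favorable blocks $I_1,\dots,I_b$ in time order, $W$ wins, and $Z$ openings. We show that
$$b\le16W+2Z+64\Lambda.$$
Summing over the at most $\Lambda$ chains then proves the lemma. We may assume $b>16W$ and $b>64\Lambda$, and it suffices to find $b/2$ openings.

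Let $2^a$ be the largest power of two that is at most $b/(16\Lambda)$. Then $2^a\ge4$ and $2^a>b/(32\Lambda)$.

Call a round a *cut* if $v$ posts in it or $\lfloor\log_2(1+Y_t)\rfloor$ increases in it. Since $Y_t\le n\Lambda$, there are at most $2\Lambda-1$ cuts.

For $2\le i\le b-2^a+1$, let $t_0$ be the refill round for $I_i$. The *span* of $i$ runs from round $t_0+1$ to the end of $I_{i+2^a-1}$. Blocks have at least $L$ rounds, so $t_0$ lies in the block just before $I_i$, and no other block of this chain uses that refill. In particular, each round lies in at most $2^a+1$ spans.

Discard the following indices:

1. The $2^a$ indices that have no span.
2. Every index whose span contains a cut.
3. For each promotion in this chain in the real execution, say to rank $c$ at the end of block $I'$, the indices of the last $2^{c+1}$ favorable blocks up to and including $I'$.

The first two steps discard at most $2\Lambda(2^a+1)\le b/4$ indices. For the third, an entry with $x$ wins has score at most $x+1$, so its promotions discard at most
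$$\sum_{c=1}^{\lfloor\log_2(x+1)\rfloor}2^{c+1}\le4x$$
indices. The third step thus discards at most $4W<b/4$ indices. At least $b/2$ indices remain. We fix one, $i$, and show that $I_i$ is an opening.

*The executions agree where needed.* Node $v$ posts nothing during the span, in either the real or the planted execution. The rest of the system depends on $v$ only through its bulletin. By induction on rounds, the following therefore agree in the two executions until the span ends: all other nodes, the adversary, the later inbox refills of $v$, and its layers below $k$. Hence the reference stakes of this chain agree. By (b), so do the histories of its entries created after the planted one.

*The planted entry survives.* While present, it wins on every favorable block, beginning with $I_i$. Suppose it is deleted at rank $c\ge1$ at the end of a block $I'$ in the span. By (a), a younger entry is promoted to rank $c$ at that time, and this promotion also occurs in the real execution. The planted entry has score below $2^{c+1}$, so there are fewer than $2^{c+1}$ favorable blocks from $I_i$ through $I'$. Then step 3 discarded $i$, a contradiction. The span contains $2^a$ favorable blocks from $I_i$ on, so the entry is promoted to rank $a$ in some round $\tau$ of the span.

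*This promotion is a nomination.* In the real execution, the chain has at most $W/(2^a-1)\le4\Lambda$ promotions to rank $a$. In the planted execution, any additional such promotion before $\tau$ belongs to an older entry present at the start of $I_i$. There are fewer than $\Lambda$ of those. The planted entry's promotion is therefore among the first $5\Lambda$.

Finally, the span contains no cut, so $1+Y'_\tau=1+Y_\tau\le2(1+Y_{t_0})$. The bulletin is not full, by Proposition B.1. Thus $I_i$ is an opening. ∎

## Appendix C. Details on Counting Openings

**Proof** *(of Lemma 2.5)* Give each honest post of $j^*$ the *weight* $1/Y$, where $Y\ge1$ is the poster's value of $Y_t$ at the end of the round of the post. We bound the total weight from above, and then from below in terms of the openings.

*Upper bound.* This step is a variant of the independence-number estimates used for graph feedback [1]. Form a graph on the honest posts of $j^*$, joining two posts if their authors are equal or adjacent. Its independence number is at most $\alpha$.

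Order the posts by time, breaking ties arbitrarily. For an integer $y$, a post with $Y\le y$ has at most $y-1$ earlier neighbors. Such posts can be colored greedily with $y$ colors, so there are at most $\alpha y$ of them. The $i$-th largest weight is therefore at most $\alpha/i$. There are at most $n\Lambda$ posts, so in every execution
$$\text{total weight}\le\alpha(1+\ln(n\Lambda))\le\alpha\Lambda.\tag{4}$$

*Lower bound.* Fix an honest node $v$, a chain, and a block $I$ other than the first, with refill round $t_0$. Condition on all randomness except the variables of that refill and $v$'s posting coins for rounds after $t_0$. This determines the real execution up to the refill. It also determines the entire planted execution, which uses none of the excluded variables. In particular, it determines whether $I$ is an opening.

Suppose $I$ is an opening, and let $\tau$ be the first round with a nomination that witnesses this. The real refill produces $j^*$ with conditional probability at least
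$$\frac1{2m}+\frac{Y_{t_0}}{2d\Lambda}\ge\frac{1+Y_{t_0}}{2\Lambda(m+d)}.$$
Now consider the nominations of $v$ in the planted execution during $(t_0,\tau]$. There are at most $1/(2\beta)$ of them, and they have distinct posting coins. Independently of the refill, the witnessing nomination's coin succeeds and all the others fail with probability at least
$$\beta(1-\beta)^{1/(2\beta)}\ge\beta/2.$$

Suppose both events occur. Reads are private, so the refill affects the execution only through the arm it produces. The real and planted executions then coincide until round $\tau$, when the entry created for $I$ posts $j^*$ in the real one. This post has weight
$$\frac1{1+Y'_\tau}\ge\frac1{2(1+Y_{t_0})}.$$
Multiplying the three bounds and removing the conditioning, the expected weight of the posts made by this entry is at least
$$\frac{\beta}{8\Lambda(m+d)}\,\mathbb P[I\text{ is an opening}].$$

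Each post belongs to exactly one entry. Summing over nodes, chains, and blocks, and using (4), we obtain
$$\sum_{v\in H}\sum_k\mathbb E[Z_{v,k}]\le\frac{8\Lambda^2\alpha(m+d)}\beta=8320\,\Lambda^{10}\alpha(m+d).\qquad∎$$

## Appendix D. Details on the Regret Bound

**Proof** *(of Theorem 2.6)* We first bound the regret of each layer, and then the regret of the actual pulls.

*Regret of the layers.* Fix an honest node. Since $r_{k-1}\le T$ always, Lemmas 2.2 and 2.4 give
$$\mathbb E[r_{k-1}]\le13\Lambda^2B_k\big(M+16\,\mathbb E[W_k]+2\,\mathbb E[Z_k]+64\Lambda^2\big)+1.$$
Lemma 2.1 gives $B_k\mathbb E[W_k]\le\frac{\Lambda^2}2\mathbb E[r_{k-1}-r_k]+B_k$. Substituting, and using $M\ge64\Lambda^2+17$, we get
$$\mathbb E[r_{k-1}]\le\frac1\gamma\,\mathbb E[r_{k-1}-r_k]+26\Lambda^2B_k\big(M+\mathbb E[Z_k]\big).$$
Let $\bar r_k$ be the average of $\mathbb E[r_k]$ over $H$, and put
$$P:=26\Lambda^2\left(M+8320\,\Lambda^{10}\,\frac{\alpha(m+d)}h\right).$$
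Averaging over $H$ and applying Lemma 2.5 yields
$$\bar r_k\le(1-\gamma)\,\bar r_{k-1}+\gamma PB_k.$$
We have $\bar r_0\le T\le2PB_1$. If $\bar r_{k-1}\le2PB_k$, then $\bar r_k\le2P(1-\gamma/2)B_k\le2PB_{k+1}$. By induction,
$$\bar r_{k-1}\le2PB_k\qquad\text{for all }k\in[L+1].\tag{5}$$
In particular, $\bar r_L\le2PB$.

*Regret of the pulls.* By rule (iv), a node's conditional expected reward in round $t$ is
$$\Big(1-\sum_kf_k\Big)\langle\mathbf q^t_L,\boldsymbol\mu^t\rangle+\sum_kf_k\langle\mathbf q^t_{k-1},\boldsymbol\mu^t\rangle+\sum_k\ \sum_{\substack{\text{running tests}\\\text{in layer }k}}\rho\,\big(\mu^t_c-\langle\mathbf q^t_{k-1},\boldsymbol\mu^t\rangle\big).\tag{6}$$
The first two terms form a fixed convex combination of the layers. By (2) and (5), its regret averaged over $H$ is at most
$$2PB+\sum_{k\in[L]}\frac{B^2}{LB_k^2}\cdot2PB_k\le4PB.$$

For the last term of (6), consider one test. Its final stake is at least $e^{-8\Lambda^2}/2$. Since $z\ge\ln(1+z)$,
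$$\sum_tz_t\ge\ln\frac{w_{\rm final}}{e^{-\Lambda}}\ge-8\Lambda^2.$$
By (3), its expected total contribution to (6) is at least $-8\Lambda^2/\delta=-16\Lambda^2\ell/B_k$. A chain of length $\ell$ has at most $2T/\ell$ blocks and $\Lambda$ cells, and a node has at most $L\Lambda$ chains. All tests together therefore add at most $32\Lambda^4LT/B$ to the regret. We conclude that
$$R(T)\le4PB+\frac{32\Lambda^4LT}B.$$
Here $B=\Theta(\Lambda^{-2}\sqrt{T/\kappa})$ and $P=O\big(\Lambda^{12}(\kappa+\alpha(m+d)/h)\big)$. The first term is $O\big(\Lambda^{10}(\kappa+\alpha(m+d)/h)\sqrt{T/\kappa}\big)$, and the second is $O(\Lambda^{11}\sqrt{\kappa T})$. This proves the regret bound.

*Memory.* Rewards are bits, so a stake is determined by its numbers of upward and downward steps. A cell stores these two counts, an arm, a score, and a nomination count for its rank, using $O(\Lambda)$ bits. There are at most $L\Lambda^2=O(\Lambda^7)$ cells. The distributions $\mathbf q^t_k$ are determined by the cells and need not be stored. The inboxes, bulletin, and round counter use $O(\Lambda^6)$ more bits. The bulletin consists of $\Lambda$ arm names. ∎

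## Appendix E. Details on the Lower Bound

We use the following form of the lower bound of Auer et al. [2, Appendix A]. Let $2\le k\le m$, and let $z$ be uniform in $[k]$. Arm $z$ gives independent Bernoulli$(1/2+\varepsilon)$ rewards, and every other arm gives independent Bernoulli$(1/2)$ rewards. A learner making $N$ pulls then pulls $z$ at most
$$\frac Nk+\frac N2\sqrt{-\frac Nk\ln(1-4\varepsilon^2)}$$
times in expectation. Arms outside $[k]$ do not affect this statement, since the learner can simulate them. With $\varepsilon=\frac1{10}\min\{1,\sqrt{k/N}\}$, at least $3N/8$ pulls in expectation miss $z$.

**Proof** *(of Theorem 2.7)* We combine three families of instances.

*First,* let every node be honest. Draw $\mu^t_1$ and $\mu^t_2$ as independent uniform bits, set all other means to 0, and let rewards equal means. Every node earns at most $T/2$ in expectation, while the best arm earns $T/2+\Omega(\sqrt T)$. Some fixed mean sequence therefore gives regret $\Omega(\sqrt T)$.

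*Second,* as in the limited-advice setting [16], take exactly $h$ honest nodes and let the others be silent. Use the Bernoulli instance above with $k=m$ and $N=hT$, with rewards shared by all nodes. A single learner with $hT$ pulls can simulate the population, reusing the first outcome when several nodes pull the same arm in a round. For some $z$, the regret is at least
$$3\varepsilon T/8=\Omega\big(\min\{T,\sqrt{mT/h}\}\big).$$

*Third,* suppose $n\ge8h$. Take $k=\min\{m,\lfloor n/(4h)\rfloor\}\ge2$ and $N=T$. Give each node $v$ an independent uniform label $z_v\in[k]$. Let all nodes run the protocol, with $v$ receiving independent rewards from the Bernoulli instance whose best arm is $z_v$.

Node $v$ could simulate all other nodes without knowing $z_v$. It is therefore a single learner, and it misses $z_v$ at least $3T/8$ times in expectation. Label classes with fewer than $h$ members contain at most $kh\le n/4$ nodes in total. The nodes in the remaining classes thus make at least $nT/8$ misses in expectation. For some labeling, some class of size at least $h$ then averages at least $T/8$ expected misses per member.

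Declare that class honest, and let the adversary simulate all other nodes. The regret is at least
$$\varepsilon T/8=\Omega\big(\min\{T,\sqrt{mT},\sqrt{nT/h}\}\big).$$

The largest of the applicable bounds proves the theorem. If $n<8h$, the first two suffice, and both use shared rewards. ∎
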